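\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\sF}{\mathcal F}
\newcommand{\sQ}{\mathcal Q}
\newcommand{\sM}{\mathcal M}
\newcommand{\sC}{\mathcal C}
\newcommand{\sD}{\mathcal D}
\newcommand{\re}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathrm{in}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}

\title{The weakest rank condition for identifiability in the admixture model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
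In the admixture model the allele frequencies of $N$ individuals at $M$ SNPs form a matrix $\Pi=FQ$, where $F$ holds the allele frequencies of $K$ ancestral populations and $Q$ holds the ancestry proportions. Van Waaij (2022) proved that anchors in one matrix and independence in the other make the model identifiable, and asked whether anchors are necessary. We replace anchors by the following exclusion condition: discarding all individuals with ancestry from a given set of $j$ populations leaves a matrix of rank at least $K-\max(j,2j-2)$. Together with independence in $F$, this identifies $K$, $F$ and $Q$. The condition is also necessary. For $N\ge (K+1)^2/4$, any model defined by lower bounds on such ranks is identifiable if and only if the bounds imply the exclusion condition. The corresponding results hold for $F$. We deduce exactly which collections of admixed cohorts guarantee identifiability, and that among these models anchors are necessary only for $K\le3$. For $K\ge7$, a set of $2K$ two-way admixed individuals with arbitrary proportions can replace all anchors. The theorems cover cases that have no sufficiently scattered factorisation and in which volume minimisation gives the wrong populations.
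\end{abstract}

\section{Introduction}

Suppose that $N$ diploid individuals, descended from $K$ ancestral populations, are genotyped at $M$ diallelic SNPs. Write $F_{sk}\in[0,1]$ for the frequency of the reference allele of SNP $s$ in population $k$. Write $Q_{ki}$ for the share of population $k$ in the genome of individual $i$, so that the columns of $Q$ are probability vectors. In the admixture model the genotypes are independent, with
\[
G_{si}\sim\operatorname{binomial}(2,\Pi_{si}),\qquad \Pi=FQ .
\]
Knowing the law of $G$ is the same as knowing $\Pi$. The question is which restrictions on $(F,Q)$ allow us to recover both matrices from their product.

The classical restriction is the anchor, or separability, condition of Donoho and Stodden \cite{DS}, which Cabreros and Storey \cite{CS} brought to this model. It requires an unadmixed individual for every population, or else a private allele for every population. Van Waaij \cite[Theorems 2 and 4]{vW} proved that it gives identifiability, with $K$ unknown, when the other matrix satisfies an independence condition. He left open whether anchors are needed, and what a practical necessary condition would be.

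The literature on nonnegative matrix factorisation has two main ways of avoiding anchors. The first is to require that a factor be \emph{sufficiently scattered} \cite{HSS,Lin,FHS}. Vu Thanh, Gillis and Lecron \cite{VGL} apply this to bounded factorisations, which include the admixture model, and a version with noise is given in \cite{BGS}. Scattering restricts the sizes of the entries. On $Q$, it fails as soon as some population contributes less than $1/(K-1)$ to every individual.

The second way uses individuals on the faces of the simplex, and is the closest to ours. Ge and Zou \cite{GZ} assume that each vertex is an intersection of faces that are filled with data points, and that the data are otherwise in general position. Abdolali and Gillis \cite{AG} assume that the true facets carry more data points than the other facets of the convex hull of the data. These assumptions concern the whole sample, and can be lost when an individual is added. Expansion conditions on the support of a factor, combined with genericity of its entries, appear in Anandkumar et al.\ \cite{AHJK}.

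The anchor and independence conditions are of a simpler kind. Both consist of requirements of the form
\begin{equation}\label{eq:requirement}
\text{at least $r$ linearly independent columns of $Q$ are supported in $S$,}
\end{equation}
where $S$ is a set of populations. We determine all conditions of this kind that give identifiability when the other matrix is only required to be independent. There turns out to be a single weakest one, which we call the exclusion condition. Theorems \ref{thm:Q} and \ref{thm:F} prove that it is sufficient, and contain the two theorems of \cite{vW}. Theorems \ref{thm:Qiff} and \ref{thm:Fiff} prove that it is necessary. In Section \ref{sec:nec} we turn this into a combinatorial criterion for sampling designs, and prove necessary conditions for a wider class of models. In Section \ref{sec:two} we treat two-way admixture and give an example to which the results of \cite{Lin,GZ,AG} do not apply.

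\paragraph{Notation}
We write $[K]=\{1,\ldots,K\}$ and $t_+=\max(t,0)$. The standard basis vectors are $e_k$, the all-ones vector is $e$, the identity matrix is $\Id$, and $A'$ is the transpose of $A$. Inequalities between vectors or matrices are entrywise. The diagonal matrix with diagonal $u$ is $D_u$. A matrix is \emph{monomial} if it is a permutation matrix times some $D_u$ with $u>0$. As in \cite{vW}, $\co(A)$ is the convex hull of the \textbf{columns} of $A$ and $\cone(A)$ is the cone generated by its \textbf{rows}. The set of probability vectors in $\re^K$ is $\Delta$.

\section{Identifiability}

We keep the definitions of \cite{vW}. The set $\sF_K$ consists of the $M\times K$ matrices with entries in $[0,1]$, and $\sQ_K$ consists of the $K\times N$ matrices with columns in $\Delta$. We write $(F^1,Q^1)\sim(F^2,Q^2)$ if $Q^2=RQ^1$ and $F^1=F^2R$ for a permutation matrix $R$.

\begin{definition}
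A model $\sM\subseteq\bigcup_{K\ge1}\sF_K\times\sQ_K$ is \emph{identifiable} if any two of its pairs with the same product are equivalent under $\sim$.
\end{definition}

Let $\sQ_K^\ind$ be the set of $Q\in\sQ_K$ with linearly independent rows. Let $\sF_K^\ind$ be the set of $F\in\sF_K$ with affinely independent columns, which means that $Fz=0$ and $e'z=0$ force $z=0$. To treat the two alleles of a SNP alike, we borrow from \cite{VGL} the $2M\times K$ matrix
\[
\widehat F=\begin{pmatrix}F\\ ee'-F\end{pmatrix}.
\]
Its columns sum to $M$, and they are linearly independent exactly when $F\in\sF_K^\ind$. Since $e'Q=e'$, the product
\begin{equation}\label{eq:hat}
\widehat\Pi:=\widehat FQ=\begin{pmatrix}\Pi\\ ee'-\Pi\end{pmatrix}
\end{equation}
depends only on $\Pi$.

Let $X$ be a nonnegative matrix with $K$ rows. It will be either $Q$ or $\widehat F'$. For $I\subseteq[K]$, let $X[I]$ be the matrix formed by the columns of $X$ that are zero in all rows belonging to $I$. Thus $Q[I]$ lists the individuals with no ancestry from $I$, and $\widehat F'[I]$ lists the alleles that are absent from $I$. A matrix without columns has rank zero. The \emph{deficiency} of $I$ is
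\[
d_X(I)=K-|I|-\rank X[I]\ \ge 0 .
\]

\begin{definition}
The matrix $X$ satisfies the \emph{exclusion condition} if
\begin{equation}\label{eq:ex}
d_X(I)\le(|I|-2)_+\qquad\text{for all }I\subseteq[K].
\end{equation}
We let $\sQ_K^\ex$ be the set of $Q\in\sQ_K$ that satisfy \eqref{eq:ex}, and $\sF_K^\ex$ the set of $F\in\sF_K$ for which $\widehat F'$ satisfies \eqref{eq:ex}.
\end{definition}

We shall also meet the weaker bound
\begin{equation}\label{eq:weak}
d_X(I)\le(|I|-1)_+\qquad\text{for all }I\subseteq[K].
\end{equation}
Taking $I=\emptyset$ shows that either bound makes the rows of $X$ linearly independent.

\subsection{The anchor theorems of \cite{vW}}

Let $\sQ_K^\an$ be the set of $Q\in\sQ_K$ that have $e_1,\ldots,e_K$ among their columns. Let $\sF_K^\an$ be the set of $F\in\sF_K$ that have a positive multiple of each $e_k'$ among their rows. Theorems 2 and 4 of \cite{vW} state that $\bigcup_K\sF_K^\ind\times\sQ_K^\an$ and $\bigcup_K\sF_K^\an\times\sQ_K^\ind$ are identifiable.

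Anchors make every deficiency zero. Conversely, $d_Q([K]\setminus\{k\})=0$ says that $e_k$ is a column of $Q$. So the anchor condition on $Q$ is the condition $d_Q\equiv0$, and
\[
\sQ_K^\an\subseteq\sQ_K^\ex\subseteq\sQ_K^\ind,\qquad
\sF_K^\an\subseteq\sF_K^\ex\subseteq\sF_K^\ind .
\]

Theorems 3 and 5 of \cite{vW} suggest that there is little room beyond anchors. However, the anchor-free competitors constructed there contain a population that occurs only together with one particular other population. They have $d(I)\ge1$ for a singleton $I$, and so they do not satisfy \eqref{eq:ex}.

\subsection{Sufficient conditions for identifiability, and their sharpness}

The proofs in \cite{vW} read off $\co(F)$ or $\cone(Q)$ directly from $\Pi$, which is possible only with anchors. We instead compare two factorisations through the intersection of their cones. This is done in Lemma \ref{lem:cones} of Appendix \ref{app:cones}, which serves for both matrices.

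\begin{theorem}\label{thm:Q}
The model $\sM_Q^\ex=\bigcup_{K\ge1}\sF_K^\ind\times\sQ_K^\ex$ is identifiable. More generally, let $(F^1,Q^1)\in\sM_Q^\ex$ and $(F^2,Q^2)\in\bigcup_K\sF_K^\ind\times\sQ_K^\ind$, where $Q^2$ satisfies \eqref{eq:weak}. If $F^1Q^1=F^2Q^2$, then $(F^1,Q^1)\sim(F^2,Q^2)$.
\end{theorem}

\begin{proof}
By \eqref{eq:hat}, $\widehat\Pi=\widehat F^1Q^1=\widehat F^2Q^2$. In both products the left factor has independent columns and the right factor has independent rows. Hence both pairs have $K=\rank\widehat\Pi$ populations, and $Q^1$ and $Q^2$ have the same row space as $\widehat\Pi$. Also $e'Q^1=e'Q^2$. Lemma \ref{lem:cones} gives $Q^2=TQ^1$ with $T$ monomial.

From $e'TQ^1=e'Q^1$ we get $e'T=e'$, so $T$ is a permutation matrix. Finally, $F^1Q^1=F^2TQ^1$ gives $F^1=F^2T$.
\end{proof}

For the converse we need a name for the models described by \eqref{eq:requirement}.

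\begin{definition}
A set $\sQ^*\subseteq\sQ_K$ is a \emph{rank condition} if, together with any $Q$, it contains every $\tilde Q\in\sQ_K$ such that $d_{\tilde Q}(I)\le d_Q(I)$ for all $I$. Rank conditions $\sF^*\subseteq\sF_K$ are defined in the same way, using $d_{\widehat F'}$.
\end{definition}

Requirement \eqref{eq:requirement} says that $d_Q([K]\setminus S)\le|S|-r$. So the rank conditions are the sets obtained from such requirements by taking unions and intersections. They need not treat the populations symmetrically. The sets $\sQ_K^\an$, $\sQ_K^\ex$ and $\sQ_K^\ind$ are examples. As with anchors, a rank condition does not say which individuals meet the requirements.

\begin{theorem}\label{thm:Qiff}
Let $K\ge2$, $M\ge K-1$ and $N\ge(K+1)^2/4$, and let $\sQ^*\subseteq\sQ_K$ be a rank condition. Then $\sF_K^\ind\times\sQ^*$ is identifiable if and only if $\sQ^*\subseteq\sQ_K^\ex$.
\end{theorem}

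\begin{proof}
Sufficiency is Theorem \ref{thm:Q}. Suppose that some $Q\in\sQ^*$ violates \eqref{eq:ex}. By Lemma \ref{lem:obstruction} there is a matrix $Y$ with at most $N$ columns and $d_Y\le d_Q$, which has a symmetry in the sense of Definition \ref{def:symmetry}. Lemma \ref{lem:symmetry}(i) then gives inequivalent pairs $(F^1,Q^1)$ and $(F^2,Q^2)$ in $\sF_K^\ind\times\sQ_K$ with the same product and with $d_{Q^1},d_{Q^2}\le d_Y$. Both $Q^1$ and $Q^2$ lie in $\sQ^*$, so the model is not identifiable.
\end{proof}

The assumption $M\ge K-1$ only says that $\sF_K^\ind$ is not empty. We now exchange the roles of the two matrices.

\begin{theorem}\label{thm:F}
The model $\sM_F^\ex=\bigcup_{K\ge1}\sF_K^\ex\times\sQ_K^\ind$ is identifiable. More generally, let $(F^1,Q^1)\in\sM_F^\ex$ and $(F^2,Q^2)\in\bigcup_K\sF_K^\ind\times\sQ_K^\ind$, where $(\widehat F^2)'$ satisfies \eqref{eq:weak}. If $F^1Q^1=F^2Q^2$, then $(F^1,Q^1)\sim(F^2,Q^2)$.
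\end{theorem}

\begin{proof}
As before, both pairs have $K=\rank\widehat\Pi$ populations. The matrices $X=(\widehat F^1)'$ and $Y=(\widehat F^2)'$ have the same row space as $\widehat\Pi'$. No row of $Q^1$ or $Q^2$ is zero, so $u=Q^1e$ and $v=Q^2e$ are strictly positive. They satisfy $u'X=(\widehat\Pi e)'=v'Y$. Lemma \ref{lem:cones} gives $Y=TX$ with $T$ monomial.

Since $Xe=Ye=Me$, we have $Te=e$, so $T$ is a permutation matrix. Now $\widehat F^2=\widehat F^1T'$, and $\widehat F^1Q^1=\widehat F^1T'Q^2$ gives $Q^2=TQ^1$.
\end{proof}

\begin{theorem}\label{thm:Fiff}
Let $K\ge2$, $N\ge K$ and $M\ge(K+1)^2/4$, and let $\sF^*\subseteq\sF_K$ be a rank condition. Then $\sF^*\times\sQ_K^\ind$ is identifiable if and only if $\sF^*\subseteq\sF_K^\ex$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:F}. If $F\in\sF^*\setminus\sF_K^\ex$, apply Lemma \ref{lem:obstruction} to $\widehat F'$, and then Lemma \ref{lem:symmetry}(ii) to the resulting matrix $Y$. We obtain two inequivalent pairs in $\sF_K\times\sQ_K^\ind$ with the same product. For $a=1,2$, the columns of $(F^a)'$ are among those of $(\widehat F^a)'$, so
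\[
d_{(\widehat F^a)'}\le d_{(F^a)'}\le d_Y\le d_{\widehat F'} .
\]
Hence $F^1,F^2\in\sF^*$, and the model is not identifiable.
\end{proof}

\section{Necessary conditions}\label{sec:nec}

We first translate Theorem \ref{thm:Qiff} into a statement about sampling. A \emph{cohort of type} $S\subseteq[K]$ is a group of $|S|$ individuals whose ancestry vectors are linearly independent and supported in $S$. An anchor individual is a cohort of type $\{k\}$. A \emph{design} is a nonempty family $\sD$ of nonempty subsets of $[K]$. Let $\sQ_K^\sD$ be the set of $Q\in\sQ_K$ that contain a cohort of every type in $\sD$. Cohorts may overlap, and their members are not known.

Say that $I$ \emph{hides} a population $k\notin I$ if every $S\in\sD$ that contains $k$ meets $I$. Let $h_\sD(I)$ be the number of populations hidden by $I$.

\begin{theorem}\label{thm:design}
The model $\sF_K^\ind\times\sQ_K^\sD$ is identifiable if
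\begin{equation}\label{eq:design}
h_\sD(I)\le(|I|-2)_+\qquad\text{for all }I\subseteq[K].
\end{equation}
If $K\ge2$, $M\ge K-1$ and $N\ge\max\{(K+1)^2/4,\ \sum_{S\in\sD}|S|\}$, then \eqref{eq:design} is also necessary.
\end{theorem}

\begin{proof}
Let $Q\in\sQ_K^\sD$. If $k\notin I$ is not hidden by $I$, then $k$ lies in some $S\in\sD$ disjoint from $I$, so $e_k$ is in the column space of $Q[I]$. Hence $d_Q\le h_\sD$, and Theorem \ref{thm:Q} gives sufficiency.

For necessity, let $Q$ have the columns $(e_k+\sum_{\ell\in S}e_\ell)/(|S|+1)$ for $k\in S\in\sD$, repeated as needed to reach $N$ columns. Then $Q\in\sQ_K^\sD$. Every population hidden by $I$ has a zero row in $Q[I]$, so $d_Q=h_\sD$. Since $\sQ_K^\sD$ is a rank condition, Theorem \ref{thm:Qiff} applies.
\end{proof}

Within rank conditions, the question whether anchors are necessary now has the following answer.

\begin{corollary}\label{cor:anchors}
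If $K\le3$, then $\sQ_K^\ex=\sQ_K^\an$. If $K\ge4$ and $N\ge K(K-1)$, then $\sQ_K^\ex$ contains matrices without any unadmixed individual.
\end{corollary}

\begin{proof}
For $K\le3$, condition \eqref{eq:ex} gives $d_Q([K]\setminus\{k\})=0$ for every $k$. For $K\ge4$, let $\sD$ consist of all pairs. Then $h_\sD(I)=1$ if $|I|=K-1$, and $h_\sD(I)=0$ otherwise. So \eqref{eq:design} holds, and the matrix in the last proof is as required.
\end{proof}

\subsection{Discussion of more general conditions}

One could hope to do much better with a condition that is not expressed through ranks, such as a prescribed pattern of zero and nonzero entries. We show that little can be gained, as long as the condition survives adding data and does not depend on the overall size of each population's contribution.

\begin{definition}\label{def:extension}
Let $X$ and $Y$ be nonnegative matrices with $K$ rows. We call $Y$ an \emph{extension} of $X$ if, for some $w>0$, every nonzero column of $D_wX$ has a positive multiple among the columns of $Y$. A set $\sC$ of nonnegative matrices with $K$ independent rows, and any number of columns, is \emph{scale-free} if it contains all extensions of its members.
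\end{definition}

If $Y$ is an extension of $X$, then $d_Y\le d_X$. In particular, the matrices satisfying \eqref{eq:ex} form a scale-free set. Each scale-free $\sC$ defines two models,
\[
\sM_Q^\sC=\sF_K^\ind\times(\sQ_K\cap\sC),\qquad
\sM_F^\sC=\{F\in\sF_K:\widehat F'\in\sC\}\times\sQ_K^\ind .
\]
Let $h_X(I)$ be the number of zero rows of $X[I]$ outside $I$. It depends only on the zero pattern of $X$, and $h_X\le d_X$.

\begin{theorem}\label{thm:scalefree}
Let $\sC$ be scale-free, and suppose that $\sM_Q^\sC$ is identifiable for all $M$ and $N$. Then:
\begin{enumerate}[(a)]
\item every $X\in\sC$ satisfies \eqref{eq:weak};
\item every $X\in\sC$ satisfies $h_X(I)\le(|I|-2)_+$ for all $I$;
\item $\sM_Q^\sC\cup\sM_Q^\ex$ is identifiable.
\end{enumerate}
The same holds with the subscript $F$ in place of $Q$ throughout.
\end{theorem}

\begin{proof}
Let $X\in\sC$. We may delete its zero columns. Suppose that there are $w,u>0$ and a non-monomial matrix $T$ such that
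\begin{equation}\label{eq:involution}
T^2=\Id,\qquad u'T=u',\qquad TD_wX\ge0 .
\end{equation}
Then the matrix $(D_wX,\ TD_wX)$ belongs to $\sC$ and has the symmetry $T$. By Lemma \ref{lem:symmetry}, neither $\sM_Q^\sC$ nor $\sM_F^\sC$ is identifiable for large $M$ and $N$. So it suffices to arrange \eqref{eq:involution} whenever (a) or (b) fails.

(a) We have $d_X(\emptyset)=0$. Suppose that $d_X(I)\ge|I|=j\ge1$. The column space $L$ of $X[I]$ then has dimension at most $K-2j$. A basis of $L$, together with the vectors $e_k$ for $k\in I$, is an independent set of at most $K-j$ vectors. The strictly positive probability vectors span $\re^K$. So we can add $j$ of them, say $p_k$ for $k\in I$, keeping the set independent, and then complete it to a basis.

Let $T$ exchange $e_k$ and $p_k$ for each $k\in I$ and fix the other basis vectors. Then $T^2=\Id$ and $e'T=e'$. As $K\ge2$, the matrix $T$ is not monomial. Put $w_k=\lambda$ for $k\in I$ and $w_k=1$ otherwise. A column $x$ of $X$ that vanishes on $I$ lies in $L$, so $TD_wx=x$. For any other column,
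\[
TD_wx=\lambda\sum_{k\in I}x_kp_k+\sum_{k\notin I}x_kTe_k ,
\]
which is positive for large $\lambda$. This gives \eqref{eq:involution}.

(b) The case $|I|\le1$ follows from (a). Suppose that $|I|\ge2$, and that a set $H$ of $|I|-1$ rows outside $I$ vanishes in $X[I]$. Take $T$ and $u$ from Lemma \ref{lem:exchange}. Put $w_k=\eps$ for $k\in H$ and $w_k=1$ otherwise. For a column $x$ of $X$, the only coordinate of $TD_wx$ that could be negative is
\[
\sum_{k\in I}x_k-\eps\sum_{k\in H}x_k .
\]
If the first sum is zero, then so is the second. Hence \eqref{eq:involution} holds for small $\eps>0$.

(c) Each of the two models is identifiable. If a pair from one has the same product as a pair from the other, they are equivalent by (a) and the second statement of Theorem \ref{thm:Q}, or of Theorem \ref{thm:F}.
\end{proof}

By (c), the exclusion condition can be adjoined to every identifiable scale-free condition. By (b), it is exactly necessary for samples made up of full cohorts. Indeed, suppose that $Q$ contains a cohort of type $S$ whenever $S$ is the support of one of its columns. Then $d_Q=h_Q$, so $Q$ belongs to some identifiable scale-free condition if and only if $Q\in\sQ_K^\ex$.

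For other samples, the necessary bound \eqref{eq:weak} and the sufficient bound \eqref{eq:ex} differ by at most one. Example \ref{ex:border} shows that (a) cannot be improved to \eqref{eq:ex}. We do not classify the scale-free conditions in this borderline range. Nor do we treat models that ask for more than independence of both matrices.

\section{Two-way admixed}\label{sec:two}

This section considers conditions on individuals with at most two ancestral populations. The remaining individuals in the sample are arbitrary. A design whose members have at most two elements is a graph on $[K]$ in which some vertices are marked as having an anchor. Write $\Gamma(A)$ for the set of neighbours of $A\subseteq[K]$. Condition \eqref{eq:design} becomes Hall's marriage condition with a surplus of two.

\begin{corollary}
Suppose that $|S|\le2$ for all $S\in\sD$. Then \eqref{eq:design} holds if and only if $|\Gamma(A)|\ge|A|+2$ for every nonempty $A\subseteq[K]$ that contains no member of $\sD$.
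\end{corollary}

\begin{proof}
Such a set $A$ is disjoint from $\Gamma(A)$ and hidden by it, so \eqref{eq:design} gives $|A|\le|\Gamma(A)|-2$. Conversely, the set $A$ of populations hidden by $I$ contains no member of $\sD$, and $\Gamma(A)\subseteq I$. So $A$ is empty or $|A|\le|I|-2$.
\end{proof}

For example, suppose that all populations but one have anchors. The design guarantees identifiability exactly when that population is seen admixed with at least three of the others.

Full cohorts are not always needed. The next result uses no anchors and no assumption on the values of the nonzero entries. It needs only twice as many individuals as the anchor condition.

\begin{theorem}
Let $K\ge7$ and read indices modulo $K$. Suppose that, for every $k$, the nonnegative matrix $X$ has a column with support $\{k,k+1\}$ and a column with support $\{k,k+2\}$. Then $X$ satisfies the exclusion condition.
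\end{theorem}

\begin{proof}
Consider the graph on $[K]$ with these $2K$ edges, and delete the vertices in $I$. The number $d_X(I)$ is the dimension of the space of $z\in\re^K$ that vanish on $I$ and satisfy $z'X[I]=0$. Each surviving edge $\{k,\ell\}$ forces $z_k=-cz_\ell$ for a fixed $c>0$. So on each connected component $z$ is determined by one value, and $z$ vanishes on any component that contains a triangle.

Two surviving vertices that follow each other in the cyclic order are adjacent, unless at least two deleted vertices lie between them. Hence there are at most $\max(1,\lfloor|I|/2\rfloor)$ components. For $|I|\ge3$ this is at most $|I|-2$. For $|I|\le2$ there is one component. It has at least five vertices in at most two arcs, so it contains three consecutive vertices. These form a triangle, and $d_X(I)=0$.
\end{proof}

Finally we compare with volume minimisation. For $K\ge3$, call $Q$ \emph{scattered} if $\co(Q)$ contains $\{x\in\Delta:\|x\|_2\le r\}$ for some $r>1/\sqrt{K-1}$. This is the form of the scattering condition used by Lin et al.\ \cite{Lin}. They prove that $\Delta$ is then the only simplex of least volume, within its affine hull, that contains the columns of $Q$. The following example describes an unsampled population that has contributed a small fraction of ancestry to members of each of the others.

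\begin{theorem}\label{thm:compare}
Let $K\ge4$ and $0<\eps<1/(K-1)$. Let the distinct columns of $Q$ be $e_k$ and $(1-\eps)e_k+\eps e_K$ for $k<K$, and let $F\in\sF_K^\ind$. Then:
\begin{enumerate}[(a)]
\item $(F,Q)\in\sM_Q^\ex$;
\item $FQ$ has no factorisation $\tilde F\tilde Q$ in $\bigcup_L\sF_L^\ind\times\sQ_L$ with $\tilde Q$ scattered;
\item if all entries of $F$ lie in $(0,1)$, then $FQ$ has a factorisation $\tilde F\tilde Q$ in $\sF_K^\ind\times\sQ_K$ for which $\co(\tilde F)$ has smaller volume than $\co(F)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The only nonzero deficiency is $d_Q([K-1])=1\le K-3$.

(b) A scattered $\tilde Q$ has independent rows. As in the proof of Theorem \ref{thm:Q}, it has the same row space as $Q$. So $L=K$ and $\tilde Q=TQ$, with $T$ invertible and $e'T=e'$. The centres of the facets of $\Delta$ have norm $1/\sqrt{K-1}$, so $\co(\tilde Q)$ contains a neighbourhood in $\Delta$ of each of them. Hence every facet of the simplex $T^{-1}\Delta$ contains a facet of
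\[
\co(Q)=\{x\in\Delta:x_K\le\eps\}.
\]
Thus $T^{-1}\Delta$ is cut out of the hyperplane $e'x=1$ by $K$ of the $K+1$ inequalities $x_1\ge0,\ldots,x_K\ge0$, $x_K\le\eps$. A simplex of dimension at least two has no parallel facets, so one of the last two inequalities is omitted. Omitting $x_K\ge0$ leaves an unbounded set. Therefore $T^{-1}\Delta=\Delta$, so $T$ is a permutation matrix and $Q$ is scattered. This is impossible, because $(e-e_1)/(K-1)\notin\co(Q)$.

(c) For $\eta>0$ put $\gamma=1+(K-1)\eta\eps$, and define $T$ by
\[
(Tx)_k=\frac{x_k+\eta(\eps\,e'x-x_K)}{\gamma}\quad(k<K),\qquad
(Tx)_K=\frac{1+(K-1)\eta}{\gamma}\,x_K .
\]
Then $e'T=e'$ and $TQ\ge0$. The vectors $e$ and $e_K$ are left eigenvectors of $T$, and $T$ acts as $1/\gamma$ on the subspace $e'x=x_K=0$. So $\det T=(1+(K-1)\eta)/\gamma^{K-1}$. At $\eta=0$ this equals one and has derivative $(K-1)(1-(K-1)\eps)>0$. For small $\eta$, the pair $(FT^{-1},TQ)$ lies in $\sF_K^\ind\times\sQ_K$, and the volume has been divided by $\det T>1$.
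\end{proof}

In this example the true facet $x_K=0$ and the false facet $x_K=\eps$ carry equally many distinct data points, so the condition of \cite{AG} fails. Each support occurs in only one distinct column, so no face of positive dimension is properly filled in the sense of \cite{GZ}.

The exclusion condition does not contain the scattering condition, since for $K=3$ there are scattered matrices without anchors. The two can still be combined. Add to the scattered model all pairs of $\sM_Q^\ex$ whose product has no factorisation in that model. The result is identifiable, because two pairs with the same product come from the same part. It is strictly larger than the scattered model whenever $M\ge3$ and $N\ge6$, by Theorem \ref{thm:compare} with $K=4$.

\appendix

\section{Cones}\label{app:cones}

We use two standard facts \cite{Z}. The intersection of two finitely generated cones is finitely generated. A finitely generated cone that contains no line is generated by its extreme rays. The dimension count below is related to the classical proof that an $n$-dimensional polytope which is more than $\lfloor n/2\rfloor$-neighbourly is a simplex \cite[Chapter 7]{Gr}.

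\begin{lemma}\label{lem:cones}
Let $X$ and $Y$ be nonnegative $K\times n$ matrices with the same row space, and suppose that $u'X=v'Y$ for some $u,v>0$. If $X$ satisfies \eqref{eq:ex} and $Y$ satisfies \eqref{eq:weak}, then $Y=TX$ for a monomial matrix $T$.
\end{lemma}

\begin{proof}
Both matrices have independent rows. Let $W$ be their common row space and let $C=\cone(X)\cap\cone(Y)$. This cone lies in the nonnegative orthant, so it is generated by its extreme rays.

Let $f=\alpha'X=\beta'Y$ span an extreme ray, where $\alpha,\beta\ge0$. Let $I$ and $J$ be the supports of $\alpha$ and $\beta$. Both are nonempty. Let $U$ be the span of the rows of $X$ indexed by $I$, and $V$ the span of the rows of $Y$ indexed by $J$. If $g\in U\cap V$, then $f+tg$ and $f-tg$ belong to $C$ for small $t>0$. By extremality, $g$ is a multiple of $f$. Hence
\[
U\cap V=\re f,\qquad \dim(U+V)=|I|+|J|-1 .
\]

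Let $Z=\{i:f_i=0\}$. By nonnegativity, $Z$ indexes exactly the columns of $X[I]$, and also exactly the columns of $Y[J]$. Consider the map that restricts a vector of $W$ to the coordinates in $Z$. Its image is the row space of $X[I]$, and equally that of $Y[J]$. Its kernel therefore has dimension
\[
|I|+d_X(I)=|J|+d_Y(J).
\]
The kernel contains $U+V$. So $d_X(I)\ge|J|-1$ and $d_Y(J)\ge|I|-1$. With the hypotheses, this gives
\begin{equation}\label{eq:chain}
|I|-1\le d_Y(J)\le|J|-1\le d_X(I)\le(|I|-2)_+ .
\end{equation}
It follows that $|I|=|J|=1$.

Thus $C$ is generated by those rows of $X$ that are positive multiples of rows of $Y$. The vector $u'X$ lies in $C$, so it is a combination of these rows. Its unique expansion in the rows of $X$ uses every row, because $u>0$. Hence every row of $X$ is a positive multiple of a row of $Y$. By independence, different rows of $X$ correspond to different rows of $Y$.
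\end{proof}

\begin{example}\label{ex:border}
Let $K=4$. Let $\sC$ be the scale-free set of nonnegative matrices that have columns with each of the supports
\[
\{1\},\ \{2\},\ \{1,3\},\ \{1,4\},\ \{2,3\},\ \{2,4\},\ \{3,4\}.
\]
Its members satisfy \eqref{eq:weak}, and they satisfy the inequality in \eqref{eq:ex} for all $I\ne\{1,2\}$. A member with only these seven columns has $d(\{1,2\})=1$, and so violates \eqref{eq:ex}. We claim that the conclusion of Lemma \ref{lem:cones} still holds for $X,Y\in\sC$. The proofs of Theorems \ref{thm:Q} and \ref{thm:F} then show that $\sM_Q^\sC$ and $\sM_F^\sC$ are identifiable.

Apply \eqref{eq:chain} to $X$ and $Y$ in both orders. Every extreme ray of $C$ has either $|I|=|J|=1$ or $I=J=\{1,2\}$. Suppose that $f$ spans a ray of the second kind. It is the only such ray, since $U\cap V=\re f$. The point $u'X$ is interior to both cones in $W$, so $C$ has dimension four and has at least three rays of the first kind. One of these is spanned by row $1$ or $2$ of $X$. This row vanishes on $Z$, whereas rows $3$ and $4$ of $Y$ do not. It is therefore a multiple of row $1$ or $2$ of $Y$, and lies in $U\cap V=\re f$. This contradicts $|I|=2$. So all extreme rays are of the first kind, and the proof ends as before.
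\end{example}

\section{Symmetries}

This appendix constructs the competing factorisations used in the proofs of necessity.

\begin{definition}\label{def:symmetry}
Let $Y$ be a nonnegative matrix with $K$ independent rows and no zero column. A \emph{symmetry} of $Y$ is a non-monomial $K\times K$ matrix $T$ such that $TY$ equals $Y$ with its columns reordered, and $u'T=u'$ for some $u>0$.
\end{definition}

\begin{lemma}\label{lem:symmetry}
Let $Y$ have $n$ columns and a symmetry $T$. In each of the following cases there are inequivalent pairs $(F^1,Q^1),(F^2,Q^2)\in\sF_K^\ind\times\sQ_K^\ind$ with $F^1Q^1=F^2Q^2$ and the stated property.
\begin{enumerate}[(i)]
\item If $N\ge n$ and $M\ge K-1$, then $Q^1$ and $Q^2$ can be taken to be extensions of $Y$.
\item If $M\ge n$ and $N\ge K$, then $(F^1)'$ and $(F^2)'$ can be taken to be extensions of $Y$.
\end{enumerate}
In particular, these matrices have deficiencies at most $d_Y$.
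\end{lemma}

\begin{proof}
The matrix $T$ is invertible, because $TY$ has rank $K$. It fixes the positive vector $Ye$. By appending copies of this vector, we may assume that $n=N$ in case (i) and $n=M$ in case (ii).

(i) Put $w=Y'u>0$ and $R=D_uTD_u^{-1}$, so that $e'R=e'$. The matrices
\[
Q^1=D_uYD_w^{-1},\qquad Q^2=RQ^1=D_u(TY)D_w^{-1}
\]
belong to $\sQ_K^\ind$ and are extensions of $Y$. Choose $B\in\sF_K^\ind$ and put
\[
F^2=\tfrac12ee'+\eps B,\qquad F^1=F^2R=\tfrac12ee'+\eps BR .
\]
For small $\eps>0$ their entries lie in $[0,1]$. The columns of $F^2$ are affinely independent. So are those of $F^1$, since $R$ is invertible and $e'R=e'$. Finally, $F^1Q^1=F^2RQ^1=F^2Q^2$.

(ii) Put $a=Ye>0$ and $R=D_aT'D_a^{-1}$. From $Ta=a$ we get $e'R=e'$. The matrices
\[
F^1=Y'D_a^{-1},\qquad F^2=F^1R=(TY)'D_a^{-1}
\]
are nonnegative, with independent columns that sum to one. So they belong to $\sF_K^\ind$, and their transposes are extensions of $Y$. The positive probability vector $q=D_au/(a'u)$ satisfies $Rq=q$. Choose $B\in\sQ_K^\ind$ and put
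\[
Q^2=(1-\eps)qe'+\eps B,\qquad Q^1=RQ^2=(1-\eps)qe'+\eps RB .
\]
For small $\eps>0$ both belong to $\sQ_K$. They have rank $K$, because $Q^2=((1-\eps)qe'+\eps\Id)B$ and the first factor has only the eigenvalues $1$ and $\eps$. Again $F^1Q^1=F^2Q^2$.

In both cases $Q^1$ and $Q^2$ have independent rows. So equivalence of the pairs would force $R$ to be a permutation matrix, and then $T$ would be monomial.
\end{proof}

\begin{lemma}\label{lem:exchange}
Let $I,H\subseteq[K]$ be disjoint, with $|H|=|I|-1\ge1$. Let $Y$ have the columns
\[
e_k\quad(k\notin H),\qquad e_k+e_h\quad(k\in I,\ h\in H).
\]
Then $Y$ has a symmetry $T$ with $T^2=\Id$. One coordinate of $Tx$ is $\sum_{k\in I}x_k-\sum_{h\in H}x_h$, and each of the others is a coordinate of $x$.
\end{lemma}

\begin{proof}
Fix $k_0\in I$, put $P=I\setminus\{k_0\}$, and choose a bijection $\sigma:P\to H$. Define
\[
Te_p=e_{k_0}+e_{\sigma(p)},\qquad Te_{\sigma(p)}=e_p-e_{k_0}\qquad(p\in P),
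\]
and let $T$ fix the other standard basis vectors. Then $T^2=\Id$, the coordinates of $Tx$ are as stated, and $T$ is not monomial.

For $p,\tilde p\in P$, the matrix $T$ exchanges $e_p$ with $e_{k_0}+e_{\sigma(p)}$, and $e_p+e_{\sigma(\tilde p)}$ with $e_{\tilde p}+e_{\sigma(p)}$. It fixes the other columns of $Y$. Finally, $u=e+\sum_{p\in P}e_p$ satisfies $u'T=u'$.
\end{proof}

The last lemma shows that every violation of the exclusion condition leaves room for a matrix with a symmetry.

\begin{lemma}\label{lem:obstruction}
Let $X$ be a nonnegative matrix with $K\ge2$ rows that violates \eqref{eq:ex}. Then there is a matrix $Y$ with at most $(K+1)^2/4$ columns that has a symmetry and satisfies $d_Y(J)\le d_X(J)$ for all $J\subseteq[K]$.
\end{lemma}

\begin{proof}
If $d_X(\emptyset)\ge1$, then some row $h$ is a combination of the other rows, and $d_X(\{k\})\ge1$ for any $k\ne h$. So in every case there is a nonempty set $I$ with
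\[
d_X(I)\ge m:=\max(|I|-1,1).
\]
As $\rank X[I]\le K-|I|-m$, we can choose a set $H$ of $m$ indices outside $I$ such that the rows of $X[I]$ outside $I\cup H$ span its row space.

Let $J\supseteq I$. The columns of $X[J]$ are among those of $X[I]$, so its rows outside $I\cup H$ span its row space. Its rows in $J$ are zero. Hence $\rank X[J]\le K-|J\cup H|$, that is,
\begin{equation}\label{eq:dominate}
d_X(J)\ge|H\setminus J|\qquad\text{for all }J\supseteq I .
\end{equation}

If $|I|\ge2$, take $Y$ from Lemma \ref{lem:exchange}. It has $K+m^2$ columns. This is at most $(K+1)^2/4$, because $2m+1\le K$.

If $I=\{k_0\}$ and $H=\{h\}$, let $Y$ have the $K$ columns $e_k$ for $k\ne h$, and $(e_{k_0}+e_h)/2$. They form a basis. Let $T$ exchange $e_{k_0}$ with $(e_{k_0}+e_h)/2$ and fix the other columns. Then $T$ is a symmetry, with $u=e$.

It remains to compute $d_Y$, which is done in the same way in both cases. Suppose that some $k\in I$ lies outside $J$. Then $Y[J]$ contains $e_\ell$ for every $\ell\notin J\cup H$, and a multiple of $e_k+e_h$ for every $h\in H\setminus J$. So $d_Y(J)=0$. If instead $J\supseteq I$, the columns of $Y[J]$ are exactly the $e_\ell$ with $\ell\notin J\cup H$. Then $d_Y(J)=|H\setminus J|$, which is at most $d_X(J)$ by \eqref{eq:dominate}.
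\end{proof}

\end{document}
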